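\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\title{Which Homophilic Preferences Guarantee Equilibria in Resource Selection?\\ \large A Dichotomy for Smooth Non-Degenerate Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Resource Selection Games with homophilic agents, every agent picks an accessible resource and wants a large fraction of its users to have her type. Equilibria are known to exist, both for impact-aware agents, who anticipate their own effect on a resource, and for impact-blind agents, who do not. With three or more types, however, an agent may also care who the other users are. We ask which such preferences guarantee equilibria.

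We answer this for all smooth, strictly homophilic utility functions of the type fractions that satisfy a non-degeneracy condition, in the setting where every resource has a fixed user of each type. Impact-aware equilibria exist on all accessibility graphs if and only if the utilities are, up to monotone rescaling, Cobb--Douglas functions of the fractions of groups of types, with exponents that are common to the members of a group and have the same sum for all types. Impact-blind equilibria always exist if and only if, up to monotone rescaling, a marginal newcomer leaves the total utility of the current users unchanged. The second class is strictly larger. In both cases, guaranteed existence is equivalent to guaranteed convergence of the dynamics, and for every other preference system that meets our assumptions, deciding existence is {\sc NP}-hard.
\end{abstract}

\section{Introduction}

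People who choose a school, a neighborhood or a club also choose the company they will keep. Since the work of \citet{schelling}, this has been modeled by agents who have types and prefer to be among their own. \citet{source} brought this idea to strategic resource selection. Their agents can each access some of the resources, and they evaluate a resource by the fraction of its users that share their type. Whether pure Nash equilibria always exist was left open there, and \citet{entropy} recently showed that they do, for any number of types.

With two types, the own-type fraction determines all fractions. With three or more, it is a strong assumption that nothing else matters. A family may feel closer to one of the other groups than to another. It may care about both language and income. It may accept being in a minority as long as no single other group dominates. All of these preferences are homophilic. To apply the model, one has to know for which of them it predicts a stable outcome at all.

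In this paper we determine these preferences, among all smooth and non-degenerate ones, for both solution concepts of \citet{source}. The two answers differ, and the difference shows exactly how much stability is gained when agents are blind to their own impact.

\subsection{Model and Notation}

An \emph{instance} is a bipartite accessibility graph between resources and $n$ agents, together with a type in $[m]=\{1,\dots,m\}$ for each agent. In a \emph{profile}, every agent uses one accessible resource. An agent is \emph{captive} if she has only one accessible resource, and \emph{mobile} otherwise. The \emph{composition} of a resource is the vector $c$ whose entry $c_s$ is the number of its users of type $s$.

We require that every resource has a captive agent of every type, so that compositions lie in $\C=\R^m_{>0}$. This only strengthens our negative results, and our positive result for impact-aware agents does not need it. We write $e_s$ for the unit vectors, and for $S\subseteq[m]$ we put $c_S=\sum_{s\in S}c_s$ and $\rho_S=c_S/c_{[m]}$. Vectors are rounded coordinatewise.

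A \emph{preference system} $u$ consists of functions $u_s\colon\C\to\R$ for $s\in[m]$. An agent of type $s$ on a resource with composition $c$ has utility $u_s(c)$, which we also call the \emph{$s$-level} of the resource. Suppose that she switches to another accessible resource, whose composition before the switch is $c'$. This is an \emph{impact-blind improving move} if $u_s(c')>u_s(c)$, and an \emph{impact-aware improving move} if $u_s(c'+e_s)>u_s(c)$. A profile without such moves is an \emph{impact-blind equilibrium} (IBE) or an \emph{impact-aware equilibrium} (IAE), respectively. Thus IAE are the pure Nash equilibria. An instance has the IB-FIP or the IA-FIP if all sequences of the respective moves are finite.

Let $a_{st}=\partial_tu_s$ be the effect of type $t$ on type $s$. For $s\ne t$, a point $c\in\C$ is \emph{$(s,t)$-regular} if $a_{st}(c)\neq0$, $a_{ts}(c)\ne0$, and $\nabla u_s(c)$ and $\nabla u_t(c)$ are linearly independent. That is, the two types notice each other and have different tastes. We call $u$ \emph{admissible} if it has the following properties.
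\begin{itemize}
\item[(A1)] \emph{Only fractions matter.} Each $u_s$ is $C^\infty$, and $u_s(\theta c)=u_s(c)$ for all $\theta>0$.
\item[(A2)] \emph{Strict homophily.} We have $a_{ss}>0$ for all $s$.
\item[(A3)] \emph{Non-degeneracy.} For all $s\ne t$, the $(s,t)$-regular points are dense in $\C$. Every nonempty level set of $u_s$ contains an $(s,t)$-regular point for some $t$.
\end{itemize}
By (A2), every impact-blind improving move is impact-aware improving, so every IAE is an IBE. By (A1), we have Euler's identity $c\cdot\nabla u_s(c)=0$, so (A3) forces $m\ge3$. Nothing is lost by this. For $m=2$, (A1) and (A2) make $u_s$ an increasing function of the own-type fraction, which is the known case.

Two classes of preference systems will appear. We call $u$ \emph{neutral} if there are smooth functions $F_s$ with $F_s'>0$ such that the rescaled utilities $g_s=F_s\circ u_s$ satisfy
\begin{equation}\label{eq:neutral}
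\sum_{s}c_s\,\partial_tg_s(c)=0\qquad\text{for all }t\in[m]\text{ and }c\in\C.
\end{equation}
In words, a marginal newcomer does not change the total rescaled utility of the current users. We then call $H(c)=\sum_sc_sg_s(c)$ a \emph{welfare function} of $u$. Condition~\eqref{eq:neutral} says that $g_t=\partial_tH$ for all $t$. By Euler's identity, it is equivalent to $\partial_tg_s=\partial_sg_t$ for all $s,t$. The system $g$ has the same improving moves as $u$, and it is admissible if $u$ is.

We call $u$ \emph{Cobb--Douglas} if there are real numbers $\alpha_S$, for $\emptyset\ne S\subseteq[m]$, with $\sum_{S\ni s}\alpha_S=0$ for every $s$, such that each $u_s$ is a strictly increasing function of
\begin{equation}\label{eq:cd}
\prod_{S\ni s}\rho_S^{\alpha_S}=\prod_{S\ni s}c_S^{\alpha_S}.
\end{equation}
So all members of a group $S$ give its fraction the same exponent. Since $\rho_{[m]}=1$, the sum condition just says that the exponents of the proper subsets have the same total for all types. The own-type fraction is an example. For another one, let types be combinations of attributes, and let an agent's utility be the geometric mean, over the attributes, of the fraction of users who agree with her in that attribute.

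\subsection{Related Work}

\citet{source} introduced the model and both solution concepts, with utility $\min\{\rho_{\{s\}},\tau\}$ for a threshold $\tau$. For two types, they proved the IB-FIP with a welfare potential, proved the IA-FIP for $\tau\le\frac12$, and conjectured it for all $\tau$. \citet{zeiler} studied single-peaked functions of the own-type fraction.

Closest to our work is that of \citet{entropy}, who proved the conjecture for any number of types by means of a log-multinomial potential. They also showed that this particular function is a potential exactly for monotone functions of the own-type fraction, and they gave examples without equilibria outside this class. Our Lemma~\ref{lem:cd} is a direct extension of their potential, which in turn is in the tradition of \citet{rosenthal}. Our main work is the converse, where all that is assumed is that equilibria exist.

Type fractions also determine utilities in Schelling Games \citep{chauhan,agarwal} and in Hedonic Diversity Games \citep{bredereck,ganian}. In the latter, equilibria can fail to exist and can be hard to find when the agents' preferences are part of the input. Our hardness results hold for each fixed admissible preference system outside the respective class.

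Characterizations of guaranteed existence are known for weighted congestion games \citep{harksklimm}, cost sharing games \citep{gmw} and resource graph games \citep{hkm}, and we take the form of our question from these papers. Their strategies are sets of resources whose payoffs add up. In our setting an agent uses a single resource and preferences are ordinal, so even the scale on which a potential could exist has to be constructed.

Gradients of homogeneous functions are familiar from proper scoring rules \citep{mccarthy}, and \eqref{eq:neutral} has the form of the Gibbs--Duhem equation. Our construction of the scale is modeled on the classical derivation of absolute temperature from the impossibility of perpetual motion.

\subsection{Our Contribution}

For every admissible preference system $u$, and instances as defined above, we prove two dichotomies.
\begin{itemize}
\item If $u$ is neutral, then every instance has the IB-FIP. Otherwise, some instance has no IBE and deciding whether an IBE exists is {\sc NP}-hard (Theorem~\ref{thm:blind}).
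\item If $u$ is Cobb--Douglas, then every instance has the IA-FIP. Otherwise, some instance has no IAE and deciding whether an IAE exists is {\sc NP}-hard (Theorem~\ref{thm:aware}).
\end{itemize}
Hence, among admissible systems, equilibria are guaranteed only when there is a potential function. Up to rescaling, the systems that guarantee Nash equilibria form a family with finitely many parameters, in which products of powers are the only possible functional form. Impact-blind agents tolerate more. For $m\ge3$, there are arbitrarily small perturbations of the own-type fraction for which impact-blind dynamics always converge, while the existence of an IAE is {\sc NP}-hard to decide (Corollary~\ref{cor:sep}).

The difficulty is that a counterexample must be built for an unknown $u$ from nothing but integer numbers of agents. Moreover, if $u$ is neutral, then on a resource of size $T$ the effects of two agents on each other agree up to a factor $1+O(1/T)$. To exploit such a small asymmetry, we split one agent's incentive among many agents, pass it on with arbitrarily small loss, and collect it again.

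\section{Complexity}

We first show that a single counterexample of a mild form yields hardness. Fix one of the two notions of improving move. The \emph{range} of a mobile agent is the set of values that occur on either side of her improvement condition, over all profiles. An instance is \emph{narrow} if for every mobile agent, say of type $s$, there are $y\in\C$ and $\theta>0$ with $y-3\theta e_s\in\C$ such that her range lies strictly between $u_s(y-\theta e_s)$ and $u_s(y+\theta e_s)$. By (A2), this holds whenever each range is sufficiently close to a level $u_s(y)$ with $y$ from a fixed finite set.

As in the welfare hardness proof of \citet{source}, we reduce from $(3,4)$-SAT and represent a variable by a crowd of agents with two resources. In $(3,4)$-SAT, every clause has three literals and every variable occurs in at most four clauses. The problem is {\sc NP}-complete \citep{tovey}.

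\begin{lemma}\label{lem:hard}
Let $u$ be admissible. If some narrow instance has no IBE (no IAE), then it is {\sc NP}-hard to decide whether a given instance has an IBE (an IAE).
\end{lemma}
\begin{proof}
Deleting a mobile agent can only shrink the ranges of the others, and an instance without mobile agents has an equilibrium. So there is a narrow instance $G$ without equilibrium that has a mobile agent $z$ such that $G-z$ has one. Let $z$ have type $s$, and take $y$ and $\theta$ as in the definition. For large $M$, put $b=\lceil M(y-3\theta e_s)\rceil$, $K=2\lceil2\theta M\rceil$ and $\varphi(j)=u_s(b+je_s)$. The function $\varphi$ is increasing. As $M\to\infty$, we have $\varphi(K/2+4)\to u_s(y-\theta e_s)$ and $\varphi(K)\to u_s(y+\theta e_s)$. Fix $M$ such that the range of $z$ lies strictly between $\varphi(K/2+4)$ and $\varphi(K)$. All of this depends only on $u$.

Given a formula, create a resource with captive population $b$ for each literal. For each variable, add $K$ agents of type $s$ with access to its two literals. For each clause, add a copy of $G$, and let its copy of $z$ also access the three literals of the clause.

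Consider an equilibrium. Call a literal true if more than $K/2$ variable agents use it. Two complementary literals are never both true. No copy of $z$ uses a resource of her copy of $G$, since $G$ has no equilibrium. She does not use a literal that is not true either, since there her utility would be at most $\varphi(K/2+4)$ and she would move into $G$. Hence every clause has a true literal.

Conversely, take a satisfying assignment. Put the variable agents on the true literals, and put each copy of $G-z$ in equilibrium. Assign the copies of $z$ to accessible true literals so that the sum of the squared loads of the literals is maximal. Then no copy of $z$ has an improving move to another true literal, as this would increase the sum. Every mobile agent on a true literal has utility at least $\varphi(K)$, which exceeds her values for all remaining options. So the profile is an equilibrium.
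\end{proof}

\section{Equilibrium Existence}

Throughout this section, $u$ is admissible unless stated otherwise. We begin with a tool for setting two levels of a resource at once, with an error much smaller than the effect of one agent. Call $y\in\C$ \emph{generic} if its coordinates are linearly independent over the rationals.

\begin{lemma}\label{lem:generic}
Let $y$ be $(s,t)$-regular and let $U$ be a neighborhood of $y$. For almost every pair $(v,w)$ in some neighborhood of $(u_s(y),u_t(y))$, there is a generic $(s,t)$-regular point $y'\in U$ with $u_s(y')=v$ and $u_t(y')=w$.
\end{lemma}
\begin{proof}
Regularity is an open condition, and near $y$ the functions $u_s$ and $u_t$ are part of a smooth coordinate system. The non-generic points lie in countably many hyperplanes, so they form a null set. Now apply Fubini's theorem in these coordinates.
\end{proof}

\begin{lemma}\label{lem:tune}
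Let $y$ be generic and $(s,t)$-regular. Let $T_\nu\to\infty$, $v_\nu\to u_s(y)$ and $w_\nu\to u_t(y)$. Then there are $c_\nu\in\Z^m$ with $c_\nu/T_\nu\to y$ such that, for every fixed $b\in\Z^m$,
\[
u_s(c_\nu+b)=v_\nu+\frac{\nabla u_s(y)\cdot b+o(1)}{T_\nu},\qquad
u_t(c_\nu+b)=w_\nu+\frac{\nabla u_t(y)\cdot b+o(1)}{T_\nu}.
\]
\end{lemma}
\begin{proof}
By regularity, for large $\nu$ there are points $y_\nu\to y$ with $u_s(y_\nu)=v_\nu$ and $u_t(y_\nu)=w_\nu$. Kronecker's theorem \citep[Chapter~XXIII]{hardy} states that for generic $y$ the ray $\{ry: r\ge0\}$ is dense modulo $\Z^m$. By compactness of the torus, for each $\varepsilon>0$ there is $R(\varepsilon)$ such that for every $x\in\R^m$ some point $x+ry$ with $0\le r\le R(\varepsilon)$ is within $\varepsilon$ of $\Z^m$.

Let $\varepsilon_\nu\to0$ so slowly that $R(\varepsilon_\nu)\|y_\nu-y\|\to0$ and $R(\varepsilon_\nu)/T_\nu\to0$. Taking $x=T_\nu y_\nu$ gives integer points $c_\nu=(T_\nu+r_\nu)y_\nu+o(1)$ with $r_\nu=o(T_\nu)$. By (A1), the levels at $c_\nu+b$ equal those at $y_\nu+(b+o(1))/(T_\nu+r_\nu)$. Taylor's theorem gives the claim.
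\end{proof}

A \emph{sink} is a resource that only one mobile agent can access. Its $s$-level, both with and without her, can be made arbitrarily close to any value $u_s(y)$ by giving it captive population $\lceil My\rceil$ with $M$ large.

In our ring constructions, each mobile agent has two accessible resources. One is her \emph{source}, where she is called an \emph{output}. The other is her \emph{target}, where she is called an \emph{input}. Her \emph{position} is \emph{home} if she uses her source and \emph{away} if she uses her target.

\subsection{Impact-Blind Equilibria}

Impact-blind agents are hard to destabilize, because their own presence makes their current resource look better. We cancel this effect by giving the agents of a large group staggered alternatives. The first obstruction to stability is a type that is attracted by a type that it repels.

\begin{lemma}\label{lem:sign}
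If $a_{st}(y)a_{ts}(y)<0$ for some $y$, $s$ and $t$, then some instance has no IBE and is narrow for both notions of move.
\end{lemma}
\begin{proof}
Evaluate all effects at $y$, and put $\beta_s=a_{st}/a_{ss}$ and $\beta_t=a_{ts}/a_{tt}$. Then $\beta_s\beta_t<0$. Choose integers $K>k\ge1$ with $|\beta_r|k\ge2$ and $|\beta_r|K\ge k+2$ for $r\in\{s,t\}$. Choose $\varepsilon\in(0,1)$ such that
\[
\xi_s=z_s+\beta_sz_t-\varepsilon\qquad\text{and}\qquad\xi_t=z_t+\beta_tz_s-\varepsilon
\]
are not integers for any integers $z_s,z_t\in[-K,K]$.

Let $c=\lceil Ty\rceil$ with $T\to\infty$. A main resource has captive population $c-Ke_s-Ke_t$. For $r\in\{s,t\}$ there are $2K$ mobile agents of type $r$, and each of them can access the main resource and a sink of her own. Among them, $2k$ have label $0$, and one has label $j$ for each integer $j$ with $k<|j|\le K$. The sink of an agent with label $j$ has $r$-level $u_r(c)+a_{rr}(j+\varepsilon+o(1))/T$. If, for both $r$, exactly $K+z_r$ mobile agents of type $r$ use the main resource, then its $r$-level is $u_r(c)+a_{rr}(\xi_r+\varepsilon+o(1))/T$. All these levels tend to $u_r(y)$, so the instance is narrow for large $T$.

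For large $T$, in an IBE an agent of type $r$ with label $j$ uses the main resource if and only if $\xi_r>j$. Counting these agents gives
\begin{equation}\label{eq:stair}
z_r=\sgn(\xi_r)\cdot\min\bigl\{K,\max\{k,\lfloor|\xi_r|\rfloor\}\bigr\}.
\end{equation}
In particular, $|z_s|,|z_t|\ge k$. As $\beta_s\beta_t<0$, we may assume that $\beta_sz_sz_t>0>\beta_tz_sz_t$. Then $|\xi_s|>|z_s|+1$, so \eqref{eq:stair} forces $|z_s|=K$. Since $\xi_t$ has the sign of $z_t$, we get
\[
|\xi_t|\le|z_t|-|\beta_t|K+1\le|z_t|-k-1.
\]
Thus $|z_t|>\max\{k,|\xi_t|\}$, which contradicts \eqref{eq:stair}.
\end{proof}

The second obstruction concerns magnitudes. Form a directed graph whose nodes are the pairs $(s,v)$ with $v\in u_s(\C)$. Every $(s,t)$-regular point $y$ gives an arc from $(s,u_s(y))$ to $(t,u_t(y))$ with \emph{gain} $|a_{ts}(y)/a_{st}(y)|$. It also gives the reverse arc, which has the reciprocal gain. The gain of a walk is the product of the gains of its arcs.

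\begin{lemma}\label{lem:gain}
If some closed walk has gain different from $1$, then some instance has no IBE and is narrow for both notions of move.
\end{lemma}
\begin{proof}
Reversing the walk if necessary, we assume that its gain exceeds $1$. The walk has at least two arcs. By Lemma~\ref{lem:generic}, almost every small perturbation of its sequence of levels is realized by generic points close to the original ones. So we may also assume that all its points are generic.

\smallskip\noindent\textbf{Layers.} Traverse the walk $R$ times, and create one \emph{layer} per traversed arc. A layer that comes from a point $y$ and leads from type $s$ to type $t$ is \emph{attracting} if $a_{ts}(y)>0$. If the number of attracting layers is even, put an extra layer in front. It has the point of the first arc and leads from the initial type to itself, so it is attracting by (A2).

We now have layers $1,\dots,\ell$, indexed cyclically, and an odd number of them are attracting. Layer $i$ has a point $y_i$ and leads from type $s_{i-1}$ to type $s_i$, where $v_i:=u_{s_i}(y_i)=u_{s_i}(y_{i+1})$. Put
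\[
p_i=|a_{s_is_{i-1}}(y_i)|,\qquad\bar p_i=|a_{s_{i-1}s_i}(y_i)|,\qquad A=2\max_{i,s}a_{ss}(y_i).
\]

Layer $i$ consists of $P_i$ resources. For each resource of layer $i$ and each resource of layer $i+1$, there are $h_i$ agents of type $s_i$ with this source and this target. Together, they form \emph{team} $i$. For integers $h$, $h'$ and $k$ to be chosen, we set $P_1=P_\ell=1$ and all other $P_i=k$, and we set $h_1=h$, $h_\ell=h'$ and all other $h_i=1$.

\smallskip\noindent\textbf{Sizes.} The resources of layer $i$ will have compositions close to $Ty_i/\mu_i$. We want $\mu_1,\dots,\mu_\ell>0$ such that the numbers $D_i=\mu_ip_ih_{i-1}P_{i-1}$ and $B_i=\mu_{i+1}\bar p_{i+1}h_{i+1}P_{i+2}$ satisfy
\begin{equation}\label{eq:drive}
D_i>B_i+Ah_i(\mu_i+\mu_{i+1})\qquad\text{for all }i.
\end{equation}
Equivalently,
\[
\frac{\mu_{i+1}}{\mu_i}<r_i:=\frac{p_ih_{i-1}P_{i-1}-Ah_i}{\bar p_{i+1}h_{i+1}P_{i+2}+Ah_i}.
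\]
Such $\mu_i$ exist if all $r_i$ are positive and $\prod_ir_i>1$. Let $p>0$ be a lower bound on all $p_i$, including that of the possible extra layer. Choose $h>A/p$, then $h'>Ah/p$, and then $k\ge h'$ with $k>Ah'/p$. The numerators of $r_1$, $r_2$ and $r_\ell$ are $p_1h'-Ah$, $p_2h-A$ and $p_\ell k-Ah'$. So these three ratios are bounded below by a positive number that does not depend on $R$. For $3\le i\le\ell-1$ we have
\[
r_i\ge\frac{p_ik-A}{\bar p_{i+1}k+A}>0.
\]
As $k\to\infty$, the product of these bounds over one traversal tends to the gain of the walk. Fix $k$ such that this product exceeds $1$. Then $\prod_ir_i>1$ for large $R$. Fix such an $R$ and the $\mu_i$.

\smallskip\noindent\textbf{A linear game.} We first replace the levels by affine functions. If $x$ inputs and $x'$ outputs use a resource of layer $i$, let its level for type $r\in\{s_{i-1},s_i\}$ be
\[
O+\mu_i\bigl(a_{rs_{i-1}}(y_i)\,x+a_{rs_i}(y_i)\,x'\bigr),
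\]
where the \emph{offset} $O$ depends on the resource and on $r$.

Consider team $i$. Number its sources by $e\in[P_i]$ and its targets by $f\in[P_{i+1}]$. Let $z_{ef}\in\{0,\dots,h_i\}$ count the agents with source $e$ and target $f$ who are home. Put $\gamma=\mu_ia_{s_is_i}(y_i)$ and $\gamma'=\mu_{i+1}a_{s_is_i}(y_{i+1})$. For type $s_i$, give target $f$ the offset $\gamma h_if$ and source $e$ the offset $\Gamma_i-\gamma'h_ie$. For a suitable constant $\Gamma_i$, the level of $e$ minus the level of $f$ equals
\begin{equation}\label{eq:diff}
\gamma\Bigl(\sum_{f'}z_{ef'}-h_if\Bigr)+\gamma'\Bigl(\sum_{e'}z_{e'f}-h_ie\Bigr)+d_e+b_f.
\end{equation}
Here $b_f$ is the centered contribution of team $i+1$, so $|b_f|\le B_i/2$, and $d_e$ is the centered contribution of team $i-1$. If layer $i$ is attracting, then $d_e=D_i/2$ when all of team $i-1$ is away, and $d_e=-D_i/2$ when all of it is home. For the other layers, these signs are exchanged.

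Different teams prescribe different offsets, except that teams $\ell$ and $1$ both prescribe the single offset of the extra layer, if there is one. We make the two values agree by adding a constant to all offsets of team $1$, which does not change \eqref{eq:diff}. Finally, team $\ell$ has just one source and one target. We perturb $\Gamma_\ell$ so that these two never have equal levels. The perturbation can be taken small enough to preserve all strict inequalities below.

Suppose that the linear game has an IBE. As there are no ties, all agents of team $\ell$ have the same position. Assume inductively that this is true for team $i-1$. Then there are two cases.

\noindent\textbf{Case 1} ($d_e=D_i/2$ for all $e$): Suppose that $z_{ef}<h_i$ for some $(e,f)$, and take such a pair that is minimal in the product order. The two sums in \eqref{eq:diff} are then at least $h_i(f-1)$ and $h_i(e-1)$. So \eqref{eq:diff} is at least $(D_i-B_i)/2-h_i(\gamma+\gamma')$, which is positive by \eqref{eq:drive}. An agent of this pair who is away can therefore improve. Hence all of team $i$ is home.

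\noindent\textbf{Case 2} ($d_e=-D_i/2$ for all $e$): Suppose that $z_{ef}>0$ for some $(e,f)$, and take such a pair that is maximal. The two sums are then at most $h_if$ and $h_ie$. So \eqref{eq:diff} is at most $(B_i-D_i)/2<0$, and an agent who is home can improve. Hence all of team $i$ is away.

Thus every team has a common position, and the position changes exactly at the attracting layers. Their number is odd, which is a contradiction.

\smallskip\noindent\textbf{Realization.} Let $T\to\infty$. For a resource of layer $i$ with offsets $O$ and $O'$ for the types $s_{i-1}$ and $s_i$, apply Lemma~\ref{lem:tune} at $y_i$ with size $T/\mu_i$ and levels $v_{i-1}+O/T$ and $v_i+O'/T$. Use the resulting integer vector as its captive population. For the extra layer, only one level has to be set. Every $s_i$-level seen by team $i$ now equals $v_i+(\Lambda+o(1))/T$, where $\Lambda$ is the level in the linear game. There are finitely many profiles, and each has a strictly improving move in the linear game. So for large $T$ the instance has no IBE, and it is narrow.
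\end{proof}

\begin{theorem}\label{thm:blind}
For an admissible preference system $u$, the following are equivalent.
\begin{itemize}
\item[(a)] Every instance has an IBE.
\item[(b)] Every instance has the IB-FIP.
\item[(c)] The system $u$ is neutral.
\end{itemize}
If they fail, then deciding whether an instance has an IBE is {\sc NP}-hard.
\end{theorem}
\begin{proof}
Assume (c), with rescaled utilities $g$ and welfare function $H$. Let an agent of type $s$ make an impact-blind improving move from composition $c$ to composition $c'$. Since $\partial_sH=g_s$ increases in the $s$-th coordinate, the sum of $H$ over all resources changes by
\[
\int_0^1\bigl(g_s(c'+\theta e_s)-g_s(c-\theta e_s)\bigr)\,d\theta\ \ge\ g_s(c')-g_s(c)>0.
\]
This gives (b), and (b) implies (a).

Now suppose that neither Lemma~\ref{lem:sign} nor Lemma~\ref{lem:gain} applies. Then $a_{ts}/a_{st}>0$ at all $(s,t)$-regular points, and every closed walk has gain $1$. Fix a root in each component of the graph, and let $\lambda_s(v)>0$ be the gain of any walk from $(s,v)$ to its root. This is well defined, and
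\begin{equation}\label{eq:lambda}
\lambda_s(u_s(c))\,a_{st}(c)=\lambda_t(u_t(c))\,a_{ts}(c)
\end{equation}
at every $(s,t)$-regular point $c$.

The function $\lambda_s$ is smooth on the open interval $u_s(\C)$. Indeed, by (A3) any level $v$ is attained at an $(s,t)$-regular point, for some $t$. Through this point there is a smooth curve $c(v')$ of $(s,t)$-regular points on which $u_s=v'$ and $u_t$ is constant. By \eqref{eq:lambda}, $\lambda_s(v')$ is a constant multiple of $a_{ts}(c(v'))/a_{st}(c(v'))$ for $v'$ near $v$.

Since regular points are dense, \eqref{eq:lambda} holds on all of $\C$. Choose $F_s$ with $F_s'=\lambda_s$ and put $g_s=F_s\circ u_s$. Then \eqref{eq:lambda} reads $\partial_tg_s=\partial_sg_t$, so $u$ is neutral. Consequently, if (c) fails, then one of the two lemmas gives a narrow instance without an IBE. So (a) fails, and Lemma~\ref{lem:hard} gives the hardness.
\end{proof}

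\subsection{Impact-Aware Equilibria}

We start with the positive direction. It needs neither admissibility nor captive agents, and it allows individual tolerance thresholds.

\begin{lemma}\label{lem:cd}
Fix exponents $\alpha_S$ as in \eqref{eq:cd}, and let the utility of every agent be a non-decreasing function of the product \eqref{eq:cd} for her type. Then the IA-FIP holds on every accessibility graph. For fixed rational exponents, every sequence of improving moves has length polynomial in $n$.
\end{lemma}
\begin{proof}
Let $c(q)$ be the composition of resource $q$, and put $\Phi=\sum_q\sum_S\alpha_S\log\bigl(c_S(q)!\bigr)$. Removing an agent of type $s$ from a resource with composition $c$ decreases $\Phi$ by $\sum_{S\ni s}\alpha_S\log c_S$, which is the logarithm of her product. An improving move strictly increases her product, so it strictly increases $\Phi$.

Rational exponents can be scaled to integers. Let $d=\sum_S|\alpha_S|$. Each product is a quotient of positive integers that are at most $n^d$, so each improving move increases $\Phi$ by at least $\log(1+n^{-2d})$. Moreover, $|\Phi|\le dn\log n$.
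\end{proof}

Next, we recognize Cobb--Douglas systems by a differential equation.

\begin{lemma}\label{lem:pde}
Let $u$ be neutral with welfare function $H$. If
\begin{equation}\label{eq:pde}
\partial_s\partial_t(\partial_s-\partial_t)H=0\qquad\text{for all }s,t,
\end{equation}
then $u$ is Cobb--Douglas.
\end{lemma}
\begin{proof}
On solutions of \eqref{eq:pde}, a factor $\partial_s^2\partial_t$ can be replaced by $\partial_s\partial_t^2$. So a partial derivative of order $m$ depends only on the set $S$ of variables that occur in it. Call it $M_S$. For each nonempty $S$, choose $s\in S$ and define an operator of order $m$ by
\[
L_S=\prod_{t\in S}\partial_t\ \prod_{t\notin S}(\partial_s-\partial_t).
\]
On solutions of \eqref{eq:pde}, expanding gives $L_S=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}M_{S'}$. By M\"obius inversion, $M_S=\sum_{S'\supseteq S}L_{S'}$.

By \eqref{eq:pde}, we have $\partial_rL_SH=0$ for $r\notin S$ and $(\partial_r-\partial_s)L_SH=0$ for $r\in S$. As $\C$ is convex, $L_SH$ is a function of $c_S$ alone. It is homogeneous of degree $1-m$, so it is a constant multiple of $c_S^{1-m}$.

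The function $f_S=c_S\log c_S$ solves \eqref{eq:pde}. It satisfies $L_Sf_S=(-1)^m(m-2)!\,c_S^{1-m}$, and $L_{S'}f_S=0$ for $S'\ne S$. So there are numbers $\alpha_S$ such that all $L_S$ annihilate $E=H-\sum_S\alpha_Sf_S$. Then all derivatives of $E$ of order $m$ vanish, and $E$ is a polynomial. Since $H$ is homogeneous of degree $1$,
\[
E(\theta c)=\theta E(c)-\theta\log\theta\sum_S\alpha_Sc_S.
\]
The left side is a polynomial in $\theta$. Hence $\sum_S\alpha_Sc_S=0$ for all $c$, that is, $\sum_{S\ni s}\alpha_S=0$ for all $s$, and $E$ is linear. Therefore $g_s=\partial_sH$ equals $\sum_{S\ni s}\alpha_S\log c_S$ up to an additive constant.
\end{proof}

It remains to construct an instance without an IAE when \eqref{eq:pde} fails. We use three kinds of resources, and each assigns an interval of levels to its inputs and outputs.
\begin{itemize}
\item A \emph{link} from $s$ to $t\ne s$ has one input of type $s$ and one output of type $t$. Let $c$ be its composition when both are present. The input interval has the endpoints $u_s(c-e_t)$ and $u_s(c)$. The output interval has the endpoints $u_t(c-e_s)$ and $u_t(c)$. The link is \emph{attracting} if $u_t(c)>u_t(c-e_s)$.
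\item A \emph{hub} of type $s$ has $K+1\ge2$ mobile agents, all of type $s$. Let $\varphi(j)$ be the utility of one of them on the hub when exactly $j$ of the others are present. By (A2), $\varphi$ is increasing. One agent gets the \emph{long} interval $[\varphi(0),\varphi(K)]$. The others are numbered $j=1,\dots,K$ and get the \emph{short} intervals $[\varphi(j-1),\varphi(j)]$. In a \emph{splitter}, the first agent is the input and the others are outputs. In a \emph{merger}, the roles are reversed. All hubs count as attracting.
\item A \emph{sink} has one input, whose interval consists of her utility there.
\end{itemize}
Write $I\Subset J$ if $I$ lies in the interior of $J$. An instance is \emph{well wired} if every input of a merger comes from a link and every mobile agent satisfies
\[
\text{her interval at her target}\ \Subset\ \text{her interval at her source}.
\]
In a profile, a link or hub \emph{works} if its inputs have a common position, its outputs have a common position, and these two positions differ exactly if the resource is attracting.

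\begin{lemma}\label{lem:work}
Consider an IAE of a well-wired instance.
\begin{itemize}
\item[(a)] Every splitter works, and so does every link that does not feed a merger.
\item[(b)] Suppose that the inputs of the links feeding a merger have a common position, and that all or none of these links are attracting. Then these links and the merger work.
\end{itemize}
\end{lemma}
\begin{proof}
If an agent's target is not a merger, then the utility she would get there always lies in her input interval. So it lies in the interior of her output interval.

(a) A link offers its output one endpoint of her interval, and the position of the input decides which. She is home if it is the upper endpoint and away if it is the lower one. So the link works.

Suppose that the input of a splitter is present and some output is absent. The absent output with the least index $j$ would get at least $\varphi(j)$ by joining, which is an improvement. Suppose instead that the input is absent and some output is present. The present output with the largest index $j$ has at most $\varphi(j-1)$ and improves by leaving. So the splitter works.

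(b) The links all offer upper endpoints or all offer lower endpoints. In the first case, no input of the merger is present. Otherwise, the present input with the largest index $j$ has at most $\varphi(j)$, which is less than her link offers. In the second case, all inputs are present. Otherwise, the absent input with the least index $j$ would get at least $\varphi(j-1)$, which is more than her link offers. So the links work. The merger offers its output $\varphi(0)$ in the first case and $\varphi(K)$ in the second. Her target is not a merger, so the merger works as well.
\end{proof}

When effects are symmetric, tiny intervals can be connected by links with almost no loss of length.

\begin{lemma}\label{lem:link}
Let $y$ be generic and $(s,t)$-regular with $a_{st}(y)=a_{ts}(y)=a$, and let $0<\sigma<1$. There is $\delta>0$ with the following property. Let $I$ and $J$ be compact intervals within distance $\delta$ of $u_s(y)$ and $u_t(y)$, respectively, with $0<|J|\le\sigma|I|$. Then there is a link from $s$ to $t$ with input interval $I'\Subset I$ and output interval $J'$, where $J\Subset J'$ and $|J'|\le|I|$, which is attracting if and only if $a>0$.
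\end{lemma}
\begin{proof}
Otherwise there are counterexamples $I_\nu$ and $J_\nu$ that shrink to $u_s(y)$ and $u_t(y)$. Fix $\sigma'\in(\sigma,1)$ and put $T_\nu=|a|/(\sigma'|I_\nu|)$. Apply Lemma~\ref{lem:tune}, where $v_\nu$ and $w_\nu$ are the midpoints of $I_\nu$ and $J_\nu$, each increased by $a/(2T_\nu)$. Consider the link with composition $c_\nu$. The endpoints of its two intervals are the respective midpoints plus $(\pm\sigma'/2+o(1))|I_\nu|$, and $u_t(c_\nu)-u_t(c_\nu-e_s)=(a+o(1))/T_\nu$. For large $\nu$ this link has all required properties, a contradiction.
\end{proof}

We say that such a link \emph{connects $I$ to $J$}. We can now give the main construction.

\begin{lemma}\label{lem:pump}
Let $u$ be neutral with a welfare function $H$ that violates \eqref{eq:pde}. Then some narrow instance has no IAE.
\end{lemma}
\begin{proof}
Replace $u$ by its rescaling, so that $a_{st}=a_{ts}=\partial_s\partial_tH$. By (A3), there are types $s\ne t$ and a nonempty open set $U$ of $(s,t)$-regular points on which both $a_{st}$ and
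\[
\kappa=\frac{(\partial_s-\partial_t)a_{st}}{a_{st}}
\]
have constant nonzero sign. Exchanging $s$ and $t$ if necessary, we assume that $\kappa>0$.

Call a pair of levels $(v,w)$ \emph{good} if $(u_s,u_t)$ attains it at a generic point of $U$. By Lemma~\ref{lem:generic}, almost all pairs in some open rectangle $V\times W$ are good. By Fubini's theorem, there is a good pair $(v_0,w_0)\in V\times W$ such that $(v,w_0)$ is good for almost all $v\in V$ and $(v_0,w)$ is good for almost all $w\in W$. Let $y\in U$ be a generic point that attains $(v_0,w_0)$. Let $\delta_0$ be given by Lemma~\ref{lem:link} for links from $s$ to $t$ at $y$ with factor $\frac12$.

\smallskip\noindent\textbf{Step 1: a link that gains length.} For $c=\lceil Ty\rceil$, Taylor's theorem and (A1) give
\begin{align*}
u_s(c)-u_s(c-e_t)&=a_{st}(c)-\tfrac12\partial_ta_{st}(c)+O(T^{-3}),\\
u_t(c)-u_t(c-e_s)&=a_{st}(c)-\tfrac12\partial_sa_{st}(c)+O(T^{-3}).
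\end{align*}
The quotient of these differences is $1+\kappa(y)/(2T)+O(T^{-2})$. Call the link from $t$ to $s$ with composition $c$ the \emph{pump}. Let $J$ be its input interval and $I$ its output interval. They lie within $O(1/T)$ of $w_0$ and $v_0$, respectively.

Take two compact segments in $\C$ centered at $y$, with directions $e_s$ and $e_t$. Fix $T$ so large that the following hold.
\begin{itemize}
\item We have $|I|>|J|>0$, and the pump is attracting if and only if $a_{st}>0$ on $U$.
\item We have $I\subset V$ and $J\subset W$, and $J$ is within $\delta_0/2$ of $w_0$.
\item The interval $I$ lies in the interior of the image of the first segment under $u_s$, and $J$ lies in the interior of the image of the second segment under $u_t$.
\end{itemize}
Then fix $\sigma\in(0,1)$ with
\begin{equation}\label{eq:surplus}
\sigma^{10}|I|>|J|.
\end{equation}
We will lead the output of the pump back to its input. From now on, all asymptotic notation refers to a new parameter $N\to\infty$, and we put $\omega=N^{-2}$.

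\smallskip\noindent\textbf{Step 2: cutting $I$ and $J$ into pieces.} Consider the points $\lceil Ny\rceil+je_s$ for integers $j$ such that $y+(j/N)e_s$ lies in the first segment. Their $s$-levels increase in steps of size $\Theta(1/N)$ and extend beyond both ends of $I$. So there is a splitter of type $s$, the \emph{main splitter}, whose long interval lies in the interior of $I$ and has length $|I|-O(1/N)$. In the same way, there is a \emph{main merger} of type $t$ whose long interval has $J$ in its interior and has length $|J|+O(1/N)$. Each of them has $O(N)$ short intervals, all of length $\Theta(1/N)$. The pump feeds the main splitter, and the main merger feeds the pump.

For every good pair $(v,w)$, choose a generic point of $U$ that attains it. Let $\delta(v,w)>0$ be given by Lemma~\ref{lem:link} for links from $s$ to $t$ at this point with factor $\sigma$. A short interval of the main splitter is \emph{usable} if it contains some $v$ such that $(v,w_0)$ is good and $\delta(v,w_0)\ge N^{-1/2}$. Almost every $v\in I$ lies in a usable interval for all large $N$. By dominated convergence, the usable intervals have total length $|I|-o(1)$.

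Define the usable short intervals of the main merger in the same way, by means of the pairs $(v_0,w)$. They have total length $|J|+o(1)$, and the remaining short intervals have total length $o(1)$.

\smallskip\noindent\textbf{Step 3: passing to pieces of equal length.} Consider a hub of type $r\in\{s,t\}$ with captive population $\lceil My\rceil$, where $M=\Theta(N^2)$, and with $O(N)$ mobile agents. All its intervals lie within $O(1/N)$ of $u_r(y)$, and its short intervals have length $(1+o(1))a_{rr}(y)/M$, uniformly. By the choice of $M$, this length can be any fixed positive multiple of $\omega$, up to a factor $1+o(1)$. We call such hubs \emph{auxiliary}.

For each usable interval $X$ of the main splitter, take an auxiliary splitter of type $t$ with $\lfloor\sigma^2|X|/\omega\rfloor$ outputs and short intervals of length $(1+o(1))\omega$. Its long interval has length at most $\sigma|X|$ and lies within $O(1/N)$ of $w_0$. Since $X$ is usable, a link connects $X$ to it. The outputs of the main splitter with unusable intervals go to sinks. Rounding costs only $O(N)=o(1/\omega)$ outputs, so the total number of outputs of the auxiliary splitters is
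\begin{equation}\label{eq:supply}
\bigl(\sigma^2|I|-o(1)\bigr)/\omega.
\end{equation}

For each short interval $Y$ of the main merger, take an auxiliary merger of type $s$ with short intervals of length $(1+o(1))\sigma^6\omega$. If $Y$ is usable, give this merger $\lceil\sigma^{-8}|Y|/\omega\rceil$ inputs. Its long interval then has length at least $|Y|/\sigma$, so a link connects it to $Y$. If $Y$ is not usable, give it $\lceil3\sigma^{-6}|Y|/\omega\rceil$ inputs. Its long interval then has length at least $2|Y|$, and $Y$ is within $\delta_0$ of $w_0$, so again a link connects it to $Y$. The total number of inputs of the auxiliary mergers is
\begin{equation}\label{eq:demand}
\bigl(\sigma^{-8}|J|+o(1)\bigr)/\omega.
\end{equation}

\smallskip\noindent\textbf{Step 4: closing the ring.} By \eqref{eq:surplus}, the number \eqref{eq:supply} exceeds the number \eqref{eq:demand} for large $N$. Assign to each input of an auxiliary merger a different output of an auxiliary splitter, and send the remaining outputs to sinks.

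For each assigned pair, take an \emph{inverter}: a splitter of type $s$, built as in Step~3, with a single output and an interval of length $(1+o(1))\sigma^2\omega$. Let $Z$ be the interval of $t$-levels with midpoint $w_0$ and length $\sigma^4\omega$. By Lemma~\ref{lem:link} at $y$, there are three links that connect the interval of the assigned output to that of the inverter, the interval of the inverter to $Z$, and $Z$ to the interval of the assigned input. The output of the second link is the input of the third.

We choose the level of each sink in the interior of the interval that feeds it. The instance is then well wired. Apart from the sinks, it consists of the following layers, in cyclic order:
\begin{quote}
pump, main splitter, links, auxiliary splitters, links, inverters, links, links, auxiliary mergers, links, main merger.
\end{quote}
Five layers consist of hubs and are attracting. The other six, including the pump, consist of links. Since $a_{st}$ has constant sign on $U$, all or none of the links are attracting. So the number of attracting layers is odd.

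Suppose that there is an IAE. Start at the single input of the pump and apply Lemma~\ref{lem:work} layer by layer. The inputs of each layer have a common position, and the position changes exactly at the attracting layers. After one round, the input of the pump has the opposite of her own position. This is a contradiction.

Finally, every range lies in the union of the intervals used above. For large $N$, these are within $O(1/T)$ of $v_0$ for type $s$ and of $w_0$ for type $t$. So the instance is narrow if $T$ was chosen large enough.
\end{proof}

\begin{theorem}\label{thm:aware}
For an admissible preference system $u$, the following are equivalent.
\begin{itemize}
\item[(a)] Every instance has an IAE.
\item[(b)] Every instance has the IA-FIP.
\item[(c)] The system $u$ is Cobb--Douglas.
\end{itemize}
If they fail, then deciding whether an instance has an IAE is {\sc NP}-hard.
\end{theorem}
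\begin{proof}
Lemma~\ref{lem:cd} shows that (c) implies (b), and (b) implies (a). Suppose that (c) fails. If $u$ is not neutral, then the proof of Theorem~\ref{thm:blind} gives an instance that is narrow for both notions and has no IBE, hence no IAE. If $u$ is neutral, then by Lemma~\ref{lem:pde} its welfare function violates \eqref{eq:pde}, and Lemma~\ref{lem:pump} gives a narrow instance without an IAE. In both cases (a) fails, and Lemma~\ref{lem:hard} gives the hardness.
\end{proof}

Two natural variations of the own-type fraction separate the solution concepts. In the first, some types are more conspicuous than others. In the second, an agent prefers the other users to be spread over several types.

\begin{corollary}\label{cor:sep}
Let $m\ge3$, and let either
\[
u_s(c)=\frac{w_sc_s}{\sum_tw_tc_t}\qquad\text{or}\qquad u_s(c)=\frac{c_s}{\|c\|_p},
\]
where the weights $w_t>0$ are not all equal and $1<p<\infty$. Then every instance has the IB-FIP, but some instance has no IAE, and deciding whether an IAE exists is {\sc NP}-hard.
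\end{corollary}
\begin{proof}
In both cases $u_s$ is a positive multiple of $c_s/f(c)$, where $f$ is homogeneous of degree $1$ and has positive partial derivatives. So $\nabla u_s$ is a positive multiple of $e_s-(c_s/f)\nabla f$. Euler's identity gives $c_s\partial_sf<f$, which yields (A2). All effects $a_{st}$ with $s\neq t$ are negative, and $e_s$, $e_t$ and $\nabla f$ are linearly independent because $m\ge3$. So all points are $(s,t)$-regular, and $u$ is admissible.

Take $g_s=w_s\log u_s$ in the first case and $g_s=u_s^{p-1}$ in the second. For $s\ne t$ we get
\[
\partial_tg_s=-\frac{w_sw_t}{\sum_rw_rc_r}\qquad\text{and}\qquad\partial_tg_s=(1-p)(c_sc_t)^{p-1}\|c\|_p^{1-2p},
\]
respectively. Both expressions are symmetric in $s$ and $t$, so $u$ is neutral and Theorem~\ref{thm:blind} applies. Equation~\eqref{eq:pde} would require them to be constant along lines with direction $e_s-e_t$. The first is not if $w_s\ne w_t$. The second is nonzero but tends to $0$ along such a line as $c_s\to0$. Lemmas~\ref{lem:pump} and~\ref{lem:hard} complete the proof.
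\end{proof}

\section{Conclusion and Outlook}

We have determined which admissible preferences guarantee equilibria in resource selection with homophilic agents. Impact-blind agents need the effects of types on each other to be symmetric at the margin, on a suitable scale. Impact-aware agents need this symmetry for whole agents, and that leaves only the Cobb--Douglas family. Anyone who fits the model to school choice data with several groups therefore has an explicit family of utility functions to work with, and knows that no other admissible choice guarantees a Nash equilibrium.

Our theorems do not cover degenerate systems, such as those in which one type ignores another, and they do not cover utilities that also depend on the size of a resource. Strict homophily is essential for our hubs, so diversity-seeking agents call for a different argument. Our counterexamples can be very large, and their improving moves gain very little. It would be interesting to know how quickly instability appears as the resources grow, and which preferences guarantee good approximate equilibria.

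\end{document}
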